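# THE OPTIMAL CONCEPT/LABEL TRADE-OFF IN CONCEPT BOTTLENECK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Concept Bottleneck Model (CBM) predicts labels through human-specified concepts. If relevant concepts are missing, it must distort either its concepts or its labels. The paper *Decoupling Concept Bottleneck Model* states a lower bound on this trade-off when there are fewer labels than known concepts and than missing ones. We show that this bound is false as stated, and we replace it with matching lower and upper bounds. For every concept matrix and all numbers of labels and concepts, the optimal joint loss is, with high probability, within a dimension-free factor of a sum of roots of an explicit polynomial. When labels outnumber known concepts by a fixed proportion, a case left open in that paper, we determine the entire Pareto frontier up to a factor $1+o(1)$. The results also cover models with implicit concepts.

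## 1 INTRODUCTION

A CBM (Koh et al., 2020) maps an input to concepts and then maps the concepts to a label. Annotated concepts rarely determine the label, so a jointly trained model gains by hiding other information in its concept layer.

The main theorem of *Decoupling Concept Bottleneck Model* ([DCBM], Theorem 2) aims to quantify this effect. Let $C=[C_1\|C_2]$ contain $d_1$ known and $d_2$ missing concepts, and put $d=d_1+d_2$. Let the labels be $Y=CW^\top$, where $W\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1/d)$ entries. For $k<\min\{d_1,d_2\}$, the theorem asserts that the label and concept errors satisfy

$$\mathcal E_Y\ge \frac{\sqrt{d_2}-\sqrt k-\epsilon}{\sqrt d}\,\|C_2^\perp\|_F-2\|C_1^\dagger\|_2\|Y\|_F\,\mathcal E_C \tag{1}$$

with probability at least $1-2e^{-\epsilon^2/2}$. Here $\perp$ denotes projection away from $\mathrm{span}(C_1)$.

Three problems remain. The restriction on $k$ excludes the CUB dataset, where $k=200$ and $d_1\le112$, and [DCBM] leaves its removal open. The intercept in (1) is incorrect. Finally, even with a repaired intercept, (1) underestimates the joint loss by a factor of order $k$ on orthonormal concepts. Appendix B.3 proves the last two claims.

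Our contributions are as follows.

- We determine the optimal joint loss up to a dimension-free factor for all $k,d_1,d_2$ and all concept matrices. The weights need not be Gaussian.
- For Gaussian weights and $d_1\le(1-\eta)k$, we determine the whole Pareto frontier up to a factor $1+o(1)$ as $k\to\infty$, uniformly over concept matrices.
- We obtain a closed form for well-conditioned concepts, prove that losing a concept cannot improve the trade-off, and quantify the gain from implicit concepts.

## 2 THEORETICAL RESULTS

### 2.1 CONCEPT BOTTLENECK MODEL (CBM)

On $N$ inputs, a Lipschitz encoder outputs explicit concepts $\hat C\in\mathbb R^{N\times d_1}$ and $\tilde d\ge0$ implicit concepts. A linear head maps these $r=d_1+\tilde d$ values to predictions $\hat Y$. The case $\tilde d=0$ is CBM, and $\tilde d>0$ is the architecture of [DCBM]. For a concept weight $\alpha\ge0$, set

$$\mathcal E_C=\|\hat C-C_1\|_F,\qquad \mathcal E_Y=\|\hat Y-Y\|_F,\qquad \mathcal L_\alpha=\inf_{\text{models}}\big(\mathcal E_Y^2+\alpha\mathcal E_C^2\big).$$

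### 2.2 MAIN THEOREM

The answer is given by the deterministic polynomial

$$p(z)=(1+\partial_t)^k\det\Big(zI+\alpha C_1C_1^\top+\frac tdCC^\top\Big)\Big|_{t=0}. \tag{2}$$

It factors as $\prod_j(z+\rho_j)$ with $\rho_1\ge\rho_2\ge\dots\ge0$. Define $\Phi_\alpha=\sum_{j>r}\rho_j$.

**Theorem 1 (Informal).** *With high probability, $\Phi_\alpha/K\le\mathcal L_\alpha\le K\Phi_\alpha$, where $K$ depends only on the confidence level. In particular, every model satisfies*

$$\mathcal E_Y\ge\sqrt{\Phi_\alpha/K}-\sqrt\alpha\,\mathcal E_C, \tag{3}$$

*and no intercept above $\sqrt{2K\Phi_\alpha}$ is valid for this slope. If $r\le(1-\eta)k$ and $k\to\infty$, these statements hold for all $\alpha$ simultaneously with $K=1+o(1)$.*

For CBM with $C^\top C=I$, the quantity $\Phi_\alpha$ is within absolute constant factors of

$$\Theta_\alpha=\frac{d_2}{d}\min\Big\{k,\ \ \alpha\min\{k,d\}+\frac{(k-d_1)_+(k-d_1+d_2)}{k+d}\Big\}. \tag{4}$$

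The first option is the cost of keeping the concepts exact. The second is the cost of overwriting them, plus a label error that no distortion can remove once $k>d_1$.

Appendix B contains the full statement and proof. We write $\mathcal L_\alpha$ as a sum of eigenvalues and reveal the label columns one at a time. This connects (2) to the actual characteristic polynomial through a martingale of real-rooted polynomials. Halving the number of unrevealed columns from $2b$ to $b$ moves a given root by a relative amount $O(b^{-1/70})$ with high probability. These errors are summable over dyadic $b$.

## 3 DISCUSSION AND CONCLUSION

We have characterized the concept/label trade-off in the model of [DCBM] without restricting its dimensions or conditioning. There are three limitations. (1) As in the original theorem, the loss is quadratic and the head is linear. (2) The constants and exponents are not optimized, so we do not give numerical certificates at the size of CUB. (3) Simultaneous control of all $\alpha$ is proved only for Gaussian weights and $r\le(1-\eta)k$. Otherwise the bounds hold for each fixed weight or concept budget.

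## A RELATED WORKS

**Insufficient Concepts.** The closest result is (1), whose data model we retain. Mahinpei et al. (2021) and Havasi et al. (2022) study leakage through the concept layer. Espinosa Zarlenga (2026) argues that some leakage is necessary when concepts are incomplete. Hayashi & Sawada (2024) bound the Bayesian generalization error of partial CBMs. We know of no earlier matching bounds for the trade-off in (1).

**Low-Rank Approximation.** Our reduction (7) is the classical solution of scaled total least squares (Golub & Van Loan, 1980; Paige & Strakoš, 2002). When $k\gg r$, projection-cost preserving sketches (Cohen et al., 2015) allow one to replace $YY^\top$ by its mean, and (21) is a one-sided estimate of that type. The replacement fails in general: in the setting of (4), it predicts $kd_2/d$ for every $\alpha$. The symmetric-polynomial inequality in Step 7 comes from volume sampling (Deshpande et al., 2006).

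**Random Matrices.** Polynomial (2) is a shifted mixed characteristic polynomial. Its real-rootedness and the use of conditional expected polynomials are due to Marcus, Spielman & Srivastava (2015). Step 2 recalls their theory. Cheng & Montanari (2024) use a sample-by-sample martingale to obtain multiplicative approximations in ridge regression; see also Cheng (2026). Barzilai & Shamir (2024) give relative bounds between sample and population eigenvalues. Our problem requires an additional deterministic matrix, $\alpha C_1C_1^\top$, with no restriction on gaps, aspect ratio or conditioning. Steps 3–5 supply these estimates.

## B THEORETICAL RESULTS

### B.1 ASSUMPTIONS

**Assumption 1 (Data).** The matrix $C=[C_1\|C_2]\in\mathbb R^{N\times d}$ is fixed, with rows $g^*(x_1),\dots,g^*(x_N)$ for a Lipschitz map $g^*$. The labels are $Y=CW^\top$. The rows of $\sqrt d\,W$ are independent copies of a vector $v$ with $\mathbb Evv^\top=I$. For some $\kappa\ge1$, all real symmetric $B$ and all unit vectors $u$,

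$$\|v^\top Bv-\operatorname{tr}B\|_{L^4}\le\kappa\|B\|_F,\qquad \mathbb E|u^\top v|^{-1/2}\le\kappa. \tag{5}$$

Gaussian weights satisfy (5) with an absolute constant. If $C$ and its split are random and independent of $W$, we condition on them. No non-redundancy assumption is needed.

**Assumption 2 (Model).** The encoder ranges over all Lipschitz maps into $\mathbb R^r$, and the head ranges over all linear maps $\mathbb R^r\to\mathbb R^k$.

For $q(z)=\prod_j(z+\rho_j)$, we drop the sign and call $\rho_1(q)\ge\rho_2(q)\ge\cdots$ its *roots*. We put $\rho_j=0$ beyond the degree and $T(q)=\sum_{j>r}\rho_j(q)$. For a matrix $S\succeq0$, $T(S)$ is the corresponding sum of eigenvalues. Finally, let

$$\nu=\Phi_\alpha/\rho_{r+1}(p)\ge1,$$

with $\nu=1$ if $\Phi_\alpha=0$.

### B.2 MAIN RESULTS

**Theorem 2.** *Under Assumptions 1 and 2, consider the inequalities*

$$K^{-1}\Phi_\alpha\le\mathcal L_\alpha\le K\Phi_\alpha. \tag{6}$$

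*(a) There is $\gamma=\gamma(\kappa)$ such that, for each $\alpha\ge0$ and $\delta\in(0,1/2]$, (6) holds with probability at least $1-\delta$ for*

$$K=1+\delta+\delta^{-\gamma}/\nu.$$

*(b) Suppose that $W$ is Gaussian and $r\le(1-\eta)k$ with $\eta>0$. There is $\gamma=\gamma(\eta)$ such that, with probability at least $1-\gamma e^{-\sqrt k/\gamma}$, (6) holds simultaneously for all $\alpha>0$ for*

$$K=1+\gamma k^{-1/140}.$$

**Proof.** Implied constants depend only on $\kappa$, and in Step 7 also on $\eta$.

**Step 1: Reduction to eigenvalues.** Work in $\mathrm{span}(C)$, of dimension $n$. This removes only zero roots from (2). Put $A=\alpha C_1C_1^\top$ and $\Sigma=CC^\top/d\succ0$. If $n>r$, then

$$\mathcal L_\alpha=T(A+YY^\top)=\min_Q\big(\alpha\|QC_1\|_F^2+\|QY\|_F^2\big), \tag{7}$$

where $Q$ ranges over orthogonal projections of rank $n-r$.

Indeed, $[\sqrt\alpha\hat C\|\hat Y]$ has rank at most $r$, so Eckart–Young gives the lower bound. Conversely, let the columns of $U$ be an orthonormal basis of $\ker Q$. Choose $V$ with $r$ columns and full row rank, whose first $d_1$ columns are arbitrarily close to $U^\top C_1$. The encoding $UV$ is a linear function of $g^*$, and a linear head can output $UU^\top Y$ from it. Its errors approach $\|QC_1\|_F$ and $\|QY\|_F$.

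If $n\le r$, this construction with $Q=0$ gives $\mathcal L_\alpha=0=\Phi_\alpha$. We therefore assume $n>r$. The columns of $Y$ are $y_i=\Sigma^{1/2}v_i$. Each $v_i$ is the image of a copy of $v$ under a matrix with orthonormal rows, so it is isotropic and satisfies (5).

**Step 2: A polynomial martingale.** Let $P_m(X)=\mathbb E\det(X+\sum_{i\le m}y_iy_i^\top)$. The determinant is affine along rank-one directions, so

$$P_m(X)=(1+\partial_t)^m\det(X+t\Sigma)|_{t=0}.$$

If $X$ is complex symmetric with $\operatorname{Im}X\succ0$, then $\det(X+t\Sigma)$ has no zero in $\operatorname{Im}t\ge0$. The operator $1+\partial_t$ preserves this property, since the logarithmic derivative has negative imaginary part there. Thus $P_m(X)\ne0$. For $S\succeq0$, it follows that $P_m(zI+S)$ has real roots. They are nonnegative, and they are positive if $S\succ0$.

Define $R_m(z)=\mathbb E\operatorname{adj}(zI+S+\sum_{i\le m}y_iy_i^\top)/P_m(zI+S)$. Then

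$$\frac{P_m(zI+S+tyy^\top)}{P_m(zI+S)}=1+t\,y^\top R_my,\qquad \frac{P_{m+1}(zI+S)}{P_m(zI+S)}=1+\operatorname{tr}(\Sigma R_m). \tag{8}$$

The first expression is nonzero when $\operatorname{Im}z>0$ and $\operatorname{Im}t\ge0$. Hence $\operatorname{Im}(y^\top R_my)\le0$ in the upper half-plane, which forces simple poles with nonnegative residues. Also $R_m\sim I/z$ at infinity, and $\operatorname{tr}R_m$ is the logarithmic derivative of $P_m(zI+S)$. Summing over distinct roots $\mu$, we get

$$R_m(z)=\sum_\mu\frac{\Pi_\mu}{z+\mu},\qquad \Pi_\mu\succeq0,\qquad \sum_\mu\Pi_\mu=I,\qquad \operatorname{tr}\Pi_\mu=\operatorname{mult}(\mu).$$

Multiplication by $1+\sum_\mu a_\mu/(z+\mu)$, with $a_\mu\ge0$, amounts to a positive rank-one update of the diagonal matrix of roots. Both updates in (8), for $t\ge0$, therefore increase the number of roots above any threshold by $0$ or $1$.

Now put

$$S_m=A+\sum_{i>m}y_iy_i^\top,\qquad p_m(z)=P_m(zI+S_m),\qquad \mathcal F_m=\sigma(y_i:i>m).$$

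Then $T(p_k)=\Phi_\alpha$ and $T(p_0)=\mathcal L_\alpha$. With $S=S_m$, set $H=\Sigma^{1/2}R_{m-1}\Sigma^{1/2}$ and $B=H/(1+\operatorname{tr}H)$. By (8),

$$\frac{p_{m-1}}{p_m}=\frac{1+v_m^\top Hv_m}{1+\operatorname{tr}H}=1+\xi_m,\qquad \xi_m=v_m^\top Bv_m-\operatorname{tr}B. \tag{9}$$

In particular, $\mathbb E[\xi_m\mid\mathcal F_m]=0$. The counting functions $N_m(t)=\#\{j:\rho_j(p_m)>t\}$ satisfy

$$|N_m-N_l|\le|m-l|,\qquad\text{and so}\qquad \rho_{j+|m-l|}(p_m)\le\rho_j(p_l). \tag{10}$$

In Steps 3–6 we assume $A\succ0$. Replacing $A$ by $A+\varepsilon I$ shifts every root by $\varepsilon$, and our constants do not depend on $A$. Thus (19) and part (a) extend to $A\succeq0$ as $\varepsilon\downarrow0$.

**Step 3: One increment.** Condition on $\mathcal F_m$. Take expectations in $X\operatorname{adj}X=(\det X)I$ for $X=zI+S+\sum_{i\le m}y_iy_i^\top$. Since $y_i^\top\operatorname{adj}X=y_i^\top\operatorname{adj}(X-y_iy_i^\top)$, we obtain

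$$(zI+S)R_m(z)+m\,\Sigma^{1/2}B(z)\Sigma^{-1/2}=I. \tag{11}$$

For $s>0$, the matrix $I-mB(s)$ is thus similar to a product of two positive semidefinite matrices. Hence $0\preceq B(s)\preceq I/m$. As $\operatorname{tr}B(s)<1$, this gives $\|B(s)\|_F\le m^{-1/2}$.

For $z=se^{i\phi}$ with $|\phi|<\pi$, write $c=c(z)=\cos(\phi/2)$. For $\mu\ge0$,

$$|z+\mu|\ge c(s+\mu),\qquad \operatorname{Re}\frac{e^{i\phi/2}}{z+\mu}\ge\frac c{s+\mu}.$$

Every function $\psi(z)=1+\sum a_\mu/(z+\mu)$ with $a_\mu\ge0$ therefore satisfies $c\psi(s)\le|\psi(z)|\le\psi(s)/c$. Its argument lies between $0$ and $-\phi$. The residues of $H$ have nonnegative pairwise inner products, so $\|H(z)\|_F\le\|H(s)\|_F/c$. Consequently,

$$\|B(z)\|_F\le c^{-2}m^{-1/2},\qquad |1+\xi_m(z)|\ge c^2(1+\xi_m(s)),\qquad |\arg(1+\xi_m(z))|<\pi. \tag{12}$$

We also need a bound for each root of $p_m$:

$$B(z)=\sum_\mu\frac{\mu}{z+\mu}B_\mu,\qquad \|B_\mu\|_F\le\frac{2\operatorname{mult}(\mu)}m. \tag{13}$$

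The expansion follows from (11), with $mB_\mu=\Sigma^{-1/2}(I-S/\mu)\Pi_\mu\Sigma^{1/2}$. This matrix is symmetric because $B(z)$ is. It has the same eigenvalues as

$$\Pi_\mu^{1/2}(I-S/\mu)\Pi_\mu^{1/2}\preceq\Pi_\mu,$$

so its positive eigenvalues sum to at most $\operatorname{mult}(\mu)$. Its trace is nonnegative, because $\operatorname{tr}B=1-(1+\operatorname{tr}H)^{-1}$ has nonpositive imaginary part in the upper half-plane. Its nuclear norm is thus at most $2\operatorname{mult}(\mu)$, proving (13).

Diagonalizing $B(s)$ writes $1+\xi_m(s)$ as a convex combination of $1$ and variables $(u^\top v_m)^2$ with $\|u\|_2=1$. We deduce

$$\mathbb E(1+\xi_m(s))^{-1/4}\le\kappa,\qquad \mathbb E(1+\xi_m(s))^{-1/8}\le1+O(1/m). \tag{14}$$

The first bound is Jensen's inequality. For the second, use

$$(1+x)^{-1/8}\le1-x/8+O(x^2)+(1+x)^{-1/8}\mathbf 1_{x<-1/2},$$

Cauchy–Schwarz, and $\mathbb P(\xi_m(s)<-1/2)\lesssim m^{-2}$.

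Finally, the principal logarithm satisfies $|\log(1+\xi)-\xi+\xi^2/2|\lesssim|\xi|^3(1+\log^-|1+\xi|)$, where $\log^-x=\max\{0,-\log x\}$. By (12) and (14), the last factor has $L^4$ norm $O(1/c)$. Hölder's inequality and (5) yield

$$\mathbb E\big|\log(1+\xi_m(z))-\xi_m(z)+\xi_m(z)^2/2\big|\lesssim c^{-7}m^{-3/2}. \tag{15}$$

**Step 4: One dyadic block.** Fix $1\le b<a\le\min\{2b,k\}$ and $\theta\in(0,1]$, and condition on $\mathcal F_a$.

*Smoothed counts.* For a window $I=[t,(1+\theta)t]$, let $\varphi$ be a fixed smooth probability density on $(0,1)$ with compact support, rescaled to $I$. The Helffer–Sjöstrand construction gives a complex measure $\omega$ such that, for real $x$,

$$\varphi(x)=\int\frac{d\omega(z)}{z+x},\qquad \int c(z)^{-l}\,d|\omega|\lesssim\theta^{-l}\quad(0\le l\le7). \tag{16}$$

Moreover, $\omega$ annihilates rational functions whose poles lie in $\mathbb R\setminus(-I)$.

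To verify this, scale to $t=1$ and put $\tilde\varphi(x+iy)=\chi(y/\theta)\sum_{l\le7}\varphi^{(l)}(x)(iy)^l/l!$. Here $\chi$ is smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Then $|\bar\partial\tilde\varphi|\lesssim\theta^{-9}|y|^7$ and $c(-x-iy)\ge|y|/5$ on the support. Take $\omega$ to be the image of $\pi^{-1}\bar\partial\tilde\varphi\,dx\,dy$ under negation, and apply the Cauchy–Pompeiu and Stokes formulas.

The smoothed count $Z_m=\int\varphi N_m$ lies between $\#\{j:\rho_j(p_m)\ge(1+\theta)t\}$ and $N_m(t)$. By (12) and analytic continuation from $z>0$,

$$\log(1+\xi_m(z))=\int_0^\infty\frac{N_{m-1}(x)-N_m(x)}{z+x}\,dx.$$

Hence $Z_{m-1}-Z_m=\int\log(1+\xi_m)\,d\omega$.

Let $u_m=\min\{1,\ b^{-1/2}\#\{j:\rho_j(p_m)\in I\}\}$. For $b<m\le a$, conditionally on $\mathcal F_m$,

$$\Big\|\int\xi_m\,d\omega\Big\|_{L^2}\lesssim\frac{u_m}{\theta^2\sqrt b},\qquad \mathbb E\Big|\int\xi_m^2\,d\omega\Big|\lesssim\frac{u_m}{\theta^4b}.$$

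If $u_m=1$, these follow from (12) and (16). Otherwise, let $\xi'$ be the part of $\xi_m$ coming from the roots in $I$. By (13), $\|\xi'\|_{L^2}\lesssim u_m/(c\sqrt b)$. Since $\omega$ annihilates $\xi_m-\xi'$ and its square, the integrands may be replaced by $\xi'$ and $2\xi_m\xi'-\xi'^2$. Both bounds follow.

The linear terms are martingale differences. Summing them by orthogonality, and the other terms by the triangle inequality and (15), gives, for $b\le l\le a$,

$$\mathbb E|Z_l-Z_a|\lesssim\theta^{-4}\max_{b<m\le a}(\mathbb Eu_m)^{1/2}+\theta^{-7}b^{-1/2}\lesssim\theta^{-7}. \tag{17}$$

*Individual roots.* We claim that, for each $j\le n$,

$$\mathbb P\Big(\Big|\log\frac{\rho_j(p_b)}{\rho_j(p_a)}\Big|>4\theta\Big)\lesssim\theta^{-8}b^{-1/6}. \tag{18}$$

Put $t_i=(1+\theta)^i\rho_j(p_a)$, and let $Z^{(i)}$ correspond to the window $[t_i,t_{i+1}]$. Let $h$ be the number of roots of $p_a$ in $(t_0,t_3)$. If $\rho_j(p_b)\ge t_4$, then

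$$Z_b^{(1)}-Z_a^{(1)}\ge1,\qquad Z_b^{(3)}-Z_a^{(3)}\ge1+h.$$

The number of roots of $p_m$ in $[t_1,t_2]$ is at most $Z_m^{(0)}-Z_m^{(2)}$. By (17), its mean is at most $h+O(\theta^{-7})$. Apply the first bound of (17) to window $1$ and the second to window $3$. Markov's inequality gives

$$\mathbb P(\rho_j(p_b)\ge t_4)\lesssim\theta^{-8}\min\big\{(1+h)^{1/2}b^{-1/4},\ (1+h)^{-1}\big\}\le\theta^{-8}b^{-1/6}.$$

For the other direction, let $h$ count the roots of $p_a$ in $(t_{-3},t_0)$. If $\rho_j(p_b)\le t_{-4}$, then $Z^{(-2)}$ drops by at least $1$ and $Z^{(-4)}$ drops by at least $1+h$. The number of roots in window $-2$ is at most $Z_m^{(-3)}-Z_m^{(-1)}$. The same calculation completes (18).

*Tail sums.* Take $\theta=b^{-1/70}$. Apply (18) to the indices $r+i$ with $i=\lceil(1+\theta)^l\rceil\le2b/\theta$, $l\ge0$. The total failure probability is $O(\theta^{-9}b^{-1/6}\log(2b))=O(\theta)$.

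For $u>0$, put $x(u)=\rho_{r+\lceil u\rceil}(p_a)$ and $x'(u)=\rho_{r+\lceil u\rceil}(p_b)$. Outside the failure event,

$$x'(u)\le e^{4\theta}x\big(u/(1+\theta)\big).$$

If $\lceil u\rceil\le2b/\theta$, this follows by using the largest grid index not exceeding $\lceil u\rceil$. Otherwise, use (10) and $\lceil u\rceil-b\ge u/(1+\theta)$. The same inequality holds with $x$ and $x'$ exchanged. Integration gives $|\log(T(p_b)/T(p_a))|\le5\theta$.

Now fix any integer $b\ge1$ and let $b'=\min\{b,k\}$. Sum over the blocks with lower endpoints $b,2b,4b,\dots$ below $k$. With probability $1-O(b^{-1/70})$,

$$\Big|\log\frac{T(p_{b'})}{\Phi_\alpha}\Big|\le\zeta,\qquad \Big|\log\frac{\rho_{r+1}(p_{b'})}{\rho_{r+1}(p_k)}\Big|\le\zeta,\qquad \zeta=O(b^{-1/70}). \tag{19}$$

**Step 5: The last columns.** Condition on $\mathcal F_{b'}$ and put $\rho=\rho_{r+1}(p_{b'})$. We show that, for some $\Lambda=(2b)^{O(1)}$, with probability at least $1-8/b$,

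$$\rho/\Lambda\le\rho_{r+1}(p_0)\le\Lambda\rho. \tag{20}$$

Let $D=N_0-N_{b'}$, so $|D|\le b$. For $s>0$, let

$$E(s)=\log\frac{p_0(s)}{p_{b'}(s)}=\int_0^\infty\frac{D(x)}{s+x}\,dx.$$

By (9) and (14), $\mathbb Ee^{E(s)}=1$ and $\mathbb Ee^{-E(s)/8}\le(2b)^{O(1)}$. Thus $|E(s)|\le\gamma_1\log(2b)$ with probability at least $1-2/b$, for a constant $\gamma_1$.

Set $\Lambda=e^5b^2(2b)^{2\gamma_1}$. If (20) fails, then $D\ge1$ throughout $(t,\Lambda t)$ with $t=\rho$, or $D\le-1$ throughout that interval with $t=\rho/\Lambda$. Take $s_1=bt$ and $s_2=\Lambda t/b$. The positive kernel $(s_1+x)^{-1}-(s_2+x)^{-1}$ has mass $\log(\Lambda/b^2)$ on $(0,\infty)$, of which at most $2/b$ lies outside $(t,\Lambda t)$. Therefore

$$|E(s_1)-E(s_2)|\ge\log(\Lambda/b^2)-4>2\gamma_1\log(2b).$$

A union bound over the four possible evaluation points proves (20).

**Step 6: Proof of (a).** By (10),

$$T(p_{b'})-b\rho_{r+1}(p_{b'})\le T(p_0)\le T(p_{b'})+b\rho_{r+1}(p_0).$$

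Also $T(p_0)\ge\rho_{r+1}(p_0)$. Choose $b=O(\delta^{-70})$ so that $\zeta\le\delta/2$ and (19)–(20) hold together with probability at least $1-\delta$. On that event,

$$e^{-\zeta}\max\Big\{1-\frac{2b}\nu,\ \frac1{\Lambda\nu}\Big\}\le\frac{\mathcal L_\alpha}{\Phi_\alpha}\le e^\zeta\Big(1+\frac{b\Lambda}\nu\Big).$$

Use the first lower bound if $\nu\ge4b$ and the second otherwise. This gives (6) with $K=e^\zeta(1+16b^2\Lambda/\nu)\le1+\delta+\delta^{-\gamma}/\nu$.

**Step 7: Proof of (b).** We may assume that $k$ is large in terms of $\eta$. Put $b=\lceil\sqrt k\rceil$.

*Two comparisons.* Let $V\succeq0$ have rank $r$, and let $Q$ project onto its kernel. As $t\to\infty$, the polynomial $t^{-r}P_m(zI+S+tV)$ converges to a positive multiple of the expected characteristic polynomial compressed to $\mathrm{range}(Q)$. Its $n-r$ smallest roots increase to the roots of that compression. Hence

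$$T\big(P_m(zI+S+tV)\big)\ \uparrow\ \operatorname{tr}\big(Q(S+m\Sigma)\big). \tag{$*$}$$

Next, let $G$ be standard Gaussian with $l\in\{k-b,k\}$ columns. With probability $1-e^{-\Omega(k)}$, all projections $Q$ of rank $n-r$ satisfy

$$\operatorname{tr}(Q\Sigma)\le\beta\|Q\Sigma^{1/2}G\|_F^2,\qquad \beta=O(1/k). \tag{21}$$

To see this, let $h=\lceil(1-\eta/2)k\rceil$, padding $\Sigma$ with zeros if necessary. Let $P$ project onto its top $h$ eigenvectors, let $\lambda$ be its $h$-th eigenvalue, and put $w=\operatorname{tr}(\Sigma(I-P))$. Gordon's inequality and Gaussian concentration (Gordon, 1985; Davidson & Szarek, 2001) give, with the stated probability,

$$\sigma_h(PG)\gtrsim\sqrt k,\qquad \|\Sigma^{1/2}(I-P)G\|_F\le2\sqrt{lw},\qquad \min_{\|x\|_2=1}\|\Sigma^{1/2}(I-P)Gx\|_2\ge\sqrt w-3\sqrt{l\lambda}.$$

The first bound gives $\sigma_h(\Sigma^{1/2}G)\gtrsim\sqrt{k\lambda}$. Together with the third, it gives $\sigma_h(\Sigma^{1/2}G)\gtrsim\sqrt w$. Thus $\|Q\Sigma^{1/2}G\|_F^2\gtrsim(h-r)w\gtrsim kw$. Moreover,

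$$\sqrt k\,\|Q\Sigma^{1/2}P\|_F\lesssim\|Q\Sigma^{1/2}PG\|_F\le\|Q\Sigma^{1/2}G\|_F+2\sqrt{kw}.$$

Since $\operatorname{tr}(Q\Sigma)\le\|Q\Sigma^{1/2}P\|_F^2+w$, (21) follows.

*The median.* Let $M_\alpha$ be the lower median of $\mathcal L_\alpha$. Choose $Q$ with $\operatorname{tr}(QS_b)=T(S_b)$. On (21) for the revealed columns, $(*)$ and monotonicity of roots give

$$T(S_b)\le T(p_b)\le(1+b\beta)T(S_b).$$

With conditional probability at least $0.9$, Markov's inequality also gives

$$T(S_b)\le\mathcal L_\alpha\le T(S_b)+\sum_{i\le b}\|Qy_i\|_2^2\le(1+10b\beta)T(S_b).$$

Combining these with (19) yields $|\log(M_\alpha/\Phi_\alpha)|\lesssim k^{-1/140}$ for every $\alpha$.

*Concentration.* Write $Y=\Sigma^{1/2}G$. If $G$ satisfies (21), its minimizer in (7) shows that, for every $G'$,

$$\sqrt{\mathcal L_\alpha(G')}\le\sqrt{\mathcal L_\alpha(G)}\,\big(1+\sqrt\beta\,\|G'-G\|_F\big).$$

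So $\log\mathcal L_\alpha$ is $2\sqrt\beta$-Lipschitz on the set (21). Gaussian concentration for a Lipschitz extension gives

$$\mathbb P\big(|\log(\mathcal L_\alpha/M_\alpha)|>k^{-1/4}\big)\le e^{-\Omega(\sqrt k)}. \tag{22}$$

*All weights at once.* The elementary symmetric polynomials $e_j$ of the roots of $p$ satisfy

$$e_{r+1}/e_r\le\Phi_\alpha\le(r+1)e_{r+1}/e_r.$$

For the left inequality, remove the largest index from each $(r+1)$-set. For the right one, note that the roots outside any $r$-set sum to at least $\Phi_\alpha$.

By Cauchy–Binet, $e_r$ and $e_{r+1}$ are polynomials in $\alpha$ with nonnegative coefficients and degree at most $d_1<k$. Each is within a factor $k$ of its largest monomial. Hence $(0,\infty)$ splits into at most $2k$ intervals, on each of which

$$\log M_\alpha=\sigma\log\alpha+\text{const}+O(\log k)$$

for an integer $\sigma$.

By (7), $\mathcal L_\alpha$ is nondecreasing and $\mathcal L_\alpha/\alpha$ is nonincreasing. The same holds for $M_\alpha$, which is therefore continuous. If $\sigma\le0$, then $\log M_\alpha$ varies by $O(\log k)$ on the interval. If $\sigma\ge1$, then $\log(M_\alpha/\alpha)$ does.

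Any compact range of weights can thus be cut into $O(k^{5/4}\log k)$ intervals on which one of these two functions varies by at most $k^{-1/4}$. Apply (22) at the endpoints. Monotonicity then gives $|\log(\mathcal L_\alpha/M_\alpha)|\le2k^{-1/4}$ throughout. The bound on the number of endpoints does not depend on the range, so exhausting $(0,\infty)$ proves (b). $\square$

### B.3 DISCUSSION OF THE MAIN THEORY

**The Pareto frontier.** For $\tau>0$, define

$$F(\tau)=\inf\{\mathcal E_Y^2:\mathcal E_C^2\le\tau\},\qquad \Psi(\tau)=\sup_{\alpha>0}(\Phi_\alpha-\alpha\tau).$$

The second quantity is finite, by $(*)$ with $QC_1=0$.

**Corollary 1.** *On the event of Theorem 2(b), every $\tau>0$ satisfies*

$$F(\tau/K)\ge\Psi(\tau)/K,\qquad F(K\tau)\le K\Psi(\tau).$$

*In the setting of Theorem 2(a), these inequalities hold for each fixed $\tau$ with probability at least $1-2\delta$ and $K=3(2+\delta^{-\gamma})$.*

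**Proof.** For the first claim, it suffices to show that $F$ equals $\tilde F(\tau)=\sup_{\alpha>0}(\mathcal L_\alpha-\alpha\tau)$. Clearly $F\ge\tilde F$.

The minimizers in (7) form a Grassmannian inside an eigenspace, so they are connected. Their values of $\|QC_1\|_F^2$ therefore fill the interval of supergradients of the bounded concave function $\alpha\mapsto\mathcal L_\alpha$. If $\tau$ is a supergradient, some $Q$ has squared errors $(\tau,\tilde F(\tau))$. Otherwise $\tau$ exceeds all supergradients. The minimizers then have squared errors at most $(\tau,\tilde F(\tau)+\alpha\tau)$, and we let $\alpha\downarrow0$. Step 1 now gives $F(\tau)\le\tilde F(\tau')$ for $0<\tau'<\tau$, and $\tilde F$ is continuous by convexity.

For the second claim, apply Theorem 2(a) at two weights. If $\Psi(\tau)>0$, a weight with $\Phi_\alpha-\alpha\tau\ge\Psi(\tau)/2$ gives the lower bound. For the upper bound, take $\alpha=\psi/\tau$ with $\psi>\Psi(\tau)$. Then $\Phi_\alpha\le2\psi$, so $F(K\tau)\le K\psi$ with probability at least $1-\delta$. Let $\psi\downarrow\Psi(\tau)$. $\square$

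**Missing and implicit concepts.** Moving a concept from $C_1$ to $C_2$ subtracts a rank-one term from $A$ and lowers $r$ by one. By the interlacing in Step 2, $\Phi_\alpha$ cannot decrease. Adding an implicit concept removes exactly the term $\rho_{r+1}$ from $\Phi_\alpha$.

For CBM with $C_1$ of full column rank, $(*)$ gives

$$\lim_{\alpha\to\infty}\Phi_\alpha=\frac kd\|C_2^\perp\|_F^2.$$

The correct scale of the intercept in (1) is therefore $\sqrt{k/d}\,\|C_2^\perp\|_F$.

**Corollary 2.** *If $\tilde d=0$, $d_1,d_2\ge1$ and $C$ has full column rank, then, with absolute constants,*

$$\sigma_{\min}(C)^2\,\Theta_\alpha\lesssim\Phi_\alpha\lesssim\sigma_{\max}(C)^2\,\Theta_\alpha.$$

**Proof.** Take $W$ Gaussian. By Theorem 2(a), a bound on $\mathcal L_\alpha$ that holds with probability $1/2$ transfers to $\Phi_\alpha$ up to a constant. By (7), replacing $C$ with $I_d$ changes $\mathcal L_\alpha$ by a factor between the extreme squared singular values. So assume $C=I_d$ and put $J=C_1C_1^\top$.

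At $\alpha=0$, the nonzero roots of (2), multiplied by $d$, are the zeros of the Laguerre polynomial $L^{(|k-d|)}_{\min\{k,d\}}$. Its $i$-th smallest zero is within absolute factors of $(|k-d|+i)^2/(k+d)$ (Szegő, 1975, Theorem 6.31.3). Summing gives $\Phi_0\asymp\Theta_0$.

For every $Q$ in (7), $\|(I-J)(I-Q)\|_F^2=\operatorname{tr}(QJ)$. Hence

$$\|(I-J)Y\|_F\le\|QY\|_F+\|Y\|_2\sqrt{\operatorname{tr}(QJ)}.$$

With probability $0.9$, $\|(I-J)Y\|_F^2\gtrsim kd_2/d$ and $\|Y\|_2^2\lesssim(k+d)/d$. Cauchy–Schwarz gives $\mathcal L_\alpha\gtrsim(d_2/d)\min\{k,\alpha\min\{k,d\}\}$. Together with $\Phi_\alpha\ge\Phi_0$, this proves the lower bound.

For the upper bound, apply Markov's inequality to the following choices.

- The projection $Q=I-J$ has expected loss $kd_2/d$.
- If $k\le d_1$, take $\ker Q=\mathrm{span}(Y)\oplus(\mathrm{range}(J)\cap\mathrm{span}(Y)^\perp)$. Then $QY=0$, and rotation invariance gives $\mathbb E\operatorname{tr}(QJ)=kd_2/d$.
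- If $k>d_1$, let the top $d_1$ eigenvectors of $YY^\top$ span $\ker Q$. Then $\mathbb E\operatorname{tr}(QJ)=d_1d_2/d$, and $\|QY\|_F^2=\mathcal L_0\lesssim\Theta_0$ with probability $0.9$. $\square$

**Comparison with (1).** Take $C^\top C=I$, $k=1$, $d_1=2$, $\epsilon=3$ and any fixed $\alpha>0$. Exact concepts with a zero head have loss $\|Y\|_F^2$. The joint optimum therefore has $\mathcal E_Y\le\|Y\|_F$ and $\mathcal E_C\le\|Y\|_F/\sqrt\alpha$. Since $\mathbb E\|Y\|_F^2=1$ while the intercept in (1) grows like $\sqrt{d_2}$, (1) fails with probability tending to one as $d_2\to\infty$. The error is in Eq. (16) of [DCBM], which bounds $\|XW_2^\top\|_F$ below by $\sigma_{\min}(W_2)\|X\|_F$ although $W_2\in\mathbb R^{k\times d_2}$ has a kernel.

Suppose the intercept is repaired to $\|Y^\perp\|_F$. The best resulting bound on the joint loss is

$$\frac{\|Y^\perp\|_F^2}{1+4\|C_1^\dagger\|_2^2\|Y\|_F^2/\alpha}.$$

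For $C^\top C=I$ and $\alpha=1$, this has order $d_2/d$. By Corollary 2, the true order is $kd_2/d$.

**Dependence on the confidence level.** For $C=I$, $\tilde d=0$, $k=d_2=1$ and Gaussian weights, $(*)$ shows that $\mathcal L_\alpha/\Phi_\alpha$ tends to a $\chi_1^2$ variable as $\alpha\to\infty$. Thus a factor that grows as a power of $1/\delta$ is unavoidable in Theorem 2(a).
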